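# HORN COVERS AND MINIMAL MODELS OF A BOOLEAN FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Boolean function \(f\) is Horn exactly when there is at most one minimal false vector above each vector. We prove a quantitative form of this characterization. Let \(\mu\) be the largest number of minimal false vectors above a single vector, and let \(h\) be the smallest number of Horn functions whose conjunction is \(f\). Then \(\mu\le h\). Our main result is that, if \(\mu\ge 2\) and \(f\) has a disjunctive normal form (DNF) with \(m\) non-Horn terms of any length, then \(h\le\exp(O(\log^4\mu\,\log^2(2m)))\). Thus a theory in conjunctive normal form is a disjunction of quasi-polynomially many Horn theories if and only if it has quasi-polynomially many minimal models under every set of positive facts. For a partially defined Boolean function, the result bounds the number of minimal Horn extensions needed to determine which vectors are true in all Horn extensions. If the number of negative literals per term is bounded by a constant, the bound improves to \(\exp(O(\log\mu\,\log^2(2m)))\), and the Horn functions can be found with that many implicant tests. This bound is optimal up to the constant in the exponent. In particular, \(m^{\Omega(\log m)}\) Horn functions may be necessary when \(\mu=2\).

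**Key words.** Horn function, minimal model, partially defined Boolean function, extension, knowledge compilation

**AMS subject classifications.** 68Q25, 68R05, 68T30

## 1. Introduction

A set \(T\) of positive examples and a set \(F\) of negative examples form a partially defined Boolean function (pdBf), and a Horn function consistent with them is called a Horn extension. Makino, Hatanaka, and Ibaraki [13] showed that a pdBf with a Horn extension has a unique maximal one but in general many minimal ones. They also gave a polynomial time test for the uniqueness of the minimal extension. When it is unique, one Horn function tells us which vectors the data force to be true. Otherwise these vectors are described by the conjunction of all minimal extensions, whose number may be exponential. We ask how many of them are actually needed.

The question makes sense for any Boolean function \(f\). A *Horn cover* of \(f\) is a set of Horn functions whose conjunction is \(f\), and \(h(f)\) denotes the minimum size of a Horn cover. If the false vectors of a DNF are read as the models of the complementary conjunctive normal form (CNF), a Horn cover expresses that theory as a disjunction of Horn theories. Horn theories contained in a given theory were proposed by Selman and Kautz [17] as tractable approximations, and the maximal ones are known as Horn cores [6, 12]. A disjunction of them that equals the theory answers all clausal queries exactly, and such disjunctions are a target language of knowledge compilation [3, 7]. One therefore wants to know which theories have short representations of this kind.

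There is an evident obstruction. Among the false vectors of a Horn function that lie above a given vector, if there are any, one is least. Let \(\mu(f)\) be the maximum, over all vectors, of the number of minimal false vectors of \(f\) above that vector. In logical terms, this is the largest number of minimal models that the theory can have after some atoms are added as facts. Then \(h(f)\ge\mu(f)\), and the classical characterization of Horn functions [14] amounts to saying that \(\mu(f)=1\) if and only if \(h(f)=1\).

We show that, for short formulas, this is the only obstruction up to a quasi-polynomial loss. If \(f\) has a DNF with \(m\) non-Horn terms and \(\mu=\mu(f)\ge2\), then

\[
\mu\ \le\ h(f)\ \le\ \exp\bigl(O(\log^4\mu\,\log^2(2m))\bigr). \tag{1.1}
\]

The number of variables, the number of Horn terms, and the lengths of the terms do not appear. The dependence on \(m\) cannot be removed, and it cannot be made polynomial even for \(\mu=2\).

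A relation between Horn cores and minimal models was found by Cadoli and Scarcello [4], who showed that the least model of a Horn core is a minimal model of the theory. We know of no earlier bound on the size of a Horn cover in terms of minimal models. The closest work technically is that of Alon, Hanneke, Holzman, and Moran [1], who proved that a class of partial binary concepts of small VC dimension can be completed by quasi-polynomially many total concepts. When each term has at most two negative literals, our upper bound can be deduced from their theorem. Section 5 adapts their counting argument, and section 6 adapts their use of biclique partitions. Related problems with lists of labels and with several correct labels are studied in [8, 9].

The main difficulty lies in terms with many negative literals, for which the counting argument gives a bound exponential in \(\mu\). To make a term Horn we must keep one of its negative literals, and a false vector may permit many choices. Hence several selections that are each correct on most terms cannot be combined by voting, since their correct choices may all differ. We instead cover the false vectors by families in which any \(r\) members have a false intersection, and show that \(r\) can be doubled at a quasi-polynomial cost that does not depend on \(r\).

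Section 2 gives notation, and section 3 relates Horn covers to canonical Horn DNFs and to pdBfs. We prove (1.1) in section 4. In section 5, we give a sharper bound and an algorithm for DNFs with a bounded number of negative literals per term. Section 6 shows that the sharper bound is optimal, also for explicitly given pdBfs. It uses the graphs of Pabbaraju [16] for the Alon–Saks–Seymour problem, which improve those of Balodis et al. [2].

## 2. Preliminaries

Let \(V=\{1,\dots,n\}\) and \([m]=\{1,\dots,m\}\). We identify a vector in \(\{0,1\}^n\) with the set of its coordinates equal to 1. The sets of true and false vectors of a function \(f\) are \(T(f)\) and \(F(f)\), and \(f\le f'\) means \(T(f)\subseteq T(f')\). The function \(f\) to be covered is always assumed to have a false vector. For \(W\subseteq V\), let \(\mathrm{Min}(W)\) be the family of minimal members of \(\{X\in F(f)\mid X\supseteq W\}\), so that

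\[
\mu(f)=\max_{W\subseteq V}|\mathrm{Min}(W)|.
\]

For disjoint \(P,N\subseteq V\), write \(t(P,N)=\bigwedge_{i\in P}x_i\wedge\bigwedge_{i\in N}\bar x_i\). This term is *Horn* if \(|N|\le1\), and it is an *implicant* of \(f\) if \(t(P,N)\le f\). An *implicant test* decides whether a given term is an implicant of \(f\). A DNF is Horn if all its terms are Horn, and a function is Horn if it has a Horn DNF. For a Horn DNF, an implicant test takes linear time [5]. The number of literals in a DNF \(\varphi\) is denoted by \(|\varphi|\).

**PROPOSITION 2.1** (see [14]). *A function \(f\) is Horn if and only if \(F(f)\) is closed under intersection.*

A *pdBf* is a pair \((T,F)\) of disjoint sets of vectors. A Horn function \(f\) is a *Horn extension* of it if \(T\subseteq T(f)\) and \(F\subseteq F(f)\). Minimality of extensions refers to the order \(\le\).

We use the minimax theorem for finite matrix games and the following form of the Chernoff bound. If \(\xi_1,\dots,\xi_s\) are independent, take values in \([0,L]\), and satisfy \(\sum_i\mathrm E\,\xi_i\le M\), then

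\[
\Pr\Bigl(\sum_i\xi_i\ge(1+\delta)M\Bigr)\le\exp\Bigl(-\frac{\delta^2M}{3L}\Bigr),\qquad 0<\delta\le1. \tag{2.1}
\]

We also need a known inequality, whose short proof we include.

**PROPOSITION 2.2** (see [11]). *Let \(B\) be a uniformly random subset of \([p]\), and let \(G\) be any event of positive probability in the same probability space. Then*

\[
\sum_{i=1}^p\Bigl(\Pr(i\in B\mid G)-\frac12\Bigr)^2\le\frac12\ln\frac1{\Pr(G)}.
\]

*Proof.* Given \(G\), each value of \(B\) has probability at most \(2^{-p}/\Pr(G)\), so the entropy of \(B\) is at least \(p\ln2-\ln(1/\Pr(G))\). Entropy is subadditive, and a bit with mean \(b\) has entropy at most \(\ln2-2(b-1/2)^2\). □

## 3. Canonical Horn DNFs and Horn covers

In what follows, \(f\) is represented by a DNF

\[
\varphi=\eta\vee\bigvee_{j=1}^m t(P_j,N_j),\qquad 2\le|N_j|\le k, \tag{3.1}
\]

where \(\eta\) is a Horn DNF and \(k\ge2\). An index \(j\) is *active* in \(X\) if \(P_j\subseteq X\). Thus \(X\) is false if and only if \(\eta(X)=0\) and \(X\) meets \(N_j\) for every active \(j\).

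**Definition 3.1.** For \(\sigma=(i_1,\dots,i_m)\in N_1\times\dots\times N_m\), the DNF

\[
\varphi_\sigma=\eta\vee\bigvee_{j=1}^m t(P_j,\{i_j\})
\]

is called a *canonical Horn DNF* of \(\varphi\). A family \(\mathcal C\subseteq F(f)\) is *\(r\)-consistent* if the intersection of any \(r\) of its members, not necessarily distinct, belongs to \(F(f)\).

Clearly \(\varphi_\sigma\ge f\) and \(|\varphi_\sigma|\le|\varphi|\). These DNFs correspond to the Horn strengthenings of [17], where the second assertion of the next lemma is proved.

**LEMMA 3.1.** *Every \(k\)-consistent family is contained in \(F(\varphi_\sigma)\) for some \(\sigma\). In particular, every Horn function \(f'\ge f\) satisfies \(f'\ge\varphi_\sigma\) for some \(\sigma\).*

*Proof.* Let \(\mathcal C\) be \(k\)-consistent, and fix \(j\). Suppose that each \(i\in N_j\) is missing from some member of \(\mathcal C\) in which \(j\) is active. The intersection of these at most \(k\) members makes \(t(P_j,N_j)\) true, a contradiction. Hence some \(i_j\in N_j\) belongs to all members in which \(j\) is active, and these elements define \(\sigma\). For the second assertion, take \(\mathcal C=F(f')\) and use Proposition 2.1. □

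Consequently, a minimum Horn cover can be chosen to consist of canonical Horn DNFs.

**LEMMA 3.2.** *We have \(\mu(f)\le h(f)\). If \(\mu(f)=1\), then \(h(f)=1\).*

*Proof.* Two distinct members of \(\mathrm{Min}(W)\) have a true intersection, so no Horn function \(f'\ge f\) is false on both. If \(\mu(f)=1\) and \(X,Y\) are false, the unique member of \(\mathrm{Min}(X\cap Y)\) lies in both \(X\) and \(Y\). It therefore equals \(X\cap Y\), and \(f\) is Horn. □

**LEMMA 3.3.** *By deleting negative literals from \(\varphi\), we can obtain a DNF of \(f\) in which every term has at most \(\mu(f)\) negative literals.*

*Proof.* Delete negative literals from each term as long as it remains an implicant. This does not change the function. Let \(t(P,N)\) be a resulting term. For each \(i\in N\), there is a false vector \(X_i\supseteq P\) with \(X_i\cap N=\{i\}\). It contains some \(Y_i\in\mathrm{Min}(P)\), which must also satisfy \(Y_i\cap N=\{i\}\). The \(Y_i\) are distinct, so \(|N|\le\mu(f)\). □

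Now let \((T,F)\) be a pdBf that has a Horn extension. For \(v\in T\), let \(I(v)\) consist of those \(i\in V\setminus v\) that belong to every \(w\in F\) with \(w\supseteq v\). Define

\[
f_{T,F}=\bigvee_{v\in T}t(v,I(v)). \tag{3.2}
\]

**LEMMA 3.4.** *The function \(f_{T,F}\) is the conjunction of all Horn extensions of \((T,F)\), and \(h(f_{T,F})\) is the least number of minimal Horn extensions having this conjunction.*

*Proof.* The canonical Horn DNFs of (3.2) are the canonical Horn DNFs of \((T,F)\) defined in [13]. Each of them is a Horn extension, and every minimal Horn extension is one of them [13, Lemmas 3.1 and 5.1]. Their conjunction is \(f_{T,F}\), by our Lemma 3.1 applied to families with one member. This proves the first assertion. The same lemma shows that each member of a Horn cover lies above a Horn extension, so it can be replaced by a minimal one. □

**Example 3.1.** Let \(T=\{\{a_i\}\mid i\in[q]\}\) and \(F=\{\{a_i,b_i,c\}\mid i\in[q]\}\). Then \(f_{T,F}=\bigvee_i a_i\bar b_i\bar c\). The \(2^q\) canonical Horn DNFs are pairwise incomparable, so there are \(2^q\) minimal Horn extensions. The two extensions \(\bigvee_i a_i\bar b_i\) and \(\bigvee_i a_i\bar c\) already form a Horn cover, and \(\mu(f_{T,F})=h(f_{T,F})=2\).

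**Example 3.2.** Let the false vectors of \(f\) be the sets of even size. Then \(\mu(f)\le n\). If \(f'\ge f\) is Horn, its false vectors have even sizes and even pairwise intersections, so they span a self-orthogonal subspace of \(GF(2)^n\). Hence \(|F(f')|\le2^{n/2}\) and \(h(f)\ge2^{n/2-1}\). Few minimal false vectors therefore do not suffice when the DNF is long.

## 4. Horn covers of general DNFs

In this section, we prove the main result.

**THEOREM 4.1.** *Let \(f\) have a DNF (3.1), and let \(\mu=\mu(f)\ge2\). Then*

\[
h(f)\le\exp\bigl(O(\log^3\mu\cdot\log\min\{k,\mu\}\cdot\log^2(2m))\bigr),
\]

*where the implied constant is absolute.*

By Lemma 3.3, we assume \(k\le\mu\). Note that \(m\ge1\), since \(f\) is not Horn. Fix an integer \(r\ge1\) and an \(r\)-consistent family \(\mathcal C\). We shall cover \(\mathcal C\) by few \(2r\)-consistent families. Put

\[
\lambda=\lceil\ln(\mu+1)\rceil,\qquad \gamma=\mu^{-1/r},\qquad A=400\lambda,\qquad p=A+8000\lambda^2.
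\]

Then \(\ln(k+1)\le\lambda\) and \(\ln(1/\gamma)\le\lambda/r\).

### 4.1. Guesses

A *guess* is a map \(g\) on \([m]\) with \(g(j)\in N_j\cup\{*\}\), where \(*\) means that no choice is made. Relative to a vector \(X\), the elements of \(V\setminus X\) are called *wrong*; the symbol \(*\) is not wrong. The *loss* of \(g\) at \(j\) is

\[
\begin{cases}0&\text{if }g(j)\in X,\\ 1&\text{if }g(j)=*,\\ 2r&\text{if }g(j)\text{ is wrong.}\end{cases}
\]

A nonempty list of guesses *fits* \(X\) if its average loss is less than 1 at every index active in \(X\).

**LEMMA 4.1.** *The false vectors fitted by a given list form a \(2r\)-consistent family.*

*Proof.* Let \(Z\) be the intersection of fitted false vectors \(X_1,\dots,X_{2r}\). Since \(\eta\) is Horn, \(\eta(Z)=0\). Let \(j\) be active in \(Z\), and let \(s\) be the number of guesses in the list with \(g(j)\ne *\). As \(j\) is active in each \(X_i\), fewer than \(s/(2r)\) of these guesses are wrong at \(j\) for \(X_i\). Thus one of them is wrong for no \(X_i\), and \(Z\) meets \(N_j\). □

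The next lemma is the only place where the consistency of \(\mathcal C\) is used.

**LEMMA 4.2.** *For each \(W\subseteq V\), there is a random set \(Y_W\subseteq V\) such that*

(i) *\(Y_W\) always meets \(N_j\) if \(P_j\subseteq W\);*

(ii) *\(\Pr(Y_W\subseteq X)\ge\gamma\) for every \(X\in\mathcal C\) with \(X\supseteq W\).*

*Proof.* If no member of \(\mathcal C\) contains \(W\), take \(Y_W=V\). Otherwise, let \(X\) have any distribution on the members that contain \(W\). The intersection of \(r\) independent copies of \(X\) is false and contains \(W\), so it contains a member of \(\mathrm{Min}(W)\). Therefore

\[
\sum_{Y\in\mathrm{Min}(W)}\Pr(Y\subseteq X)^r\ge1,
\]

and some \(Y\in\mathrm{Min}(W)\) has \(\Pr(Y\subseteq X)\ge\gamma\). The minimax theorem gives a distribution on \(\mathrm{Min}(W)\) satisfying (ii). Property (i) holds because the members of \(\mathrm{Min}(W)\) are false and contain \(W\). □

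Fix these distributions. The set \(Y_W\) supplies choices only for indices active in \(W\). We extend them to all indices by a leave-one-out construction, in the spirit of [10]. As in [18], we control it by bounding the information that an output reveals about a random subsample.

For \(u=(u_1,\dots,u_p)\in[m]^p\), consider the following experiment, whose probabilities and expectations are denoted by \(\Pr_u\) and \(\mathrm E_u\). Choose \(B\subseteq[p]\) uniformly, put \(W=\bigcup_{i\in B}P_{u_i}\), draw \(Y_W\), and let

\[
y_i=\begin{cases}\min(N_{u_i}\cap Y_W)&\text{if }i\in B,\\ *&\text{if }i\notin B.\end{cases}
\]

Two properties follow from the definition.

(a) Permuting the coordinates of \(u\) permutes the coordinates of the distribution of \(y\) in the same way.

(b) Given \(p\notin B\), the distribution of \(y\) does not depend on \(u_p\).

A *context* is a tuple \(c=(a;u_1,\dots,u_{p-1})\) with \(a\in\{0,\dots,A-1\}\) and all \(u_i\in[m]\). There are \(Am^{p-1}\) contexts. Each defines a random guess.

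**Procedure GUESS**

Input: A context \(c=(a;u_1,\dots,u_{p-1})\).

Output: A guess \(g\).

**Step 1:** Draw \(z\) from the distribution of \((y_1,\dots,y_a)\) given \(p\notin B\).

**Step 2:** For each \(j\in[m]\), put \(u=(u_1,\dots,u_{p-1},j)\), and draw \(g(j)\) from the distribution of \(y_p\) under \(\Pr_u\) given \((y_1,\dots,y_a)=z\).

By (b), Step 1 is well defined, and its outcome has positive probability for every \(u\) in Step 2. The procedure does not refer to any particular member of \(\mathcal C\).

### 4.2. Bounding the loss

Fix \(X\in\mathcal C\), and let \(J\) be the set of its active indices. We assume \(J\ne\emptyset\), since otherwise every list fits \(X\). A context is *admissible* if all its \(u_i\) belong to \(J\). For \(u\in J^p\), the set \(W\) always lies in \(X\). Hence Lemma 4.2 gives

\[
\Pr\nolimits_u(\text{no }y_i\text{ is wrong}\mid B)\ge\gamma\quad\text{for every value of }B. \tag{4.1}
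\]

Call a run of GUESS *clean* if \(z\) has no wrong entry. By (4.1), a run on an admissible context is clean with probability at least \(\gamma\). For admissible \(c\) and \(j\in J\), let \(\alpha\) and \(\beta\) be the probabilities, given a clean run, that \(g(j)\ne *\) and that \(g(j)\) is wrong, respectively. The expected loss of a clean run at \(j\) is

\[
\ell(c,j)=1-\alpha+2r\beta. \tag{4.2}
\]

Put \(u=(u_1,\dots,u_{p-1},j)\). In the experiment for \(u\), write \(z=(y_1,\dots,y_a)\), and let \(G_a\) be the event that \(z\) has no wrong entry. Define

\[
b(z)=\Pr\nolimits_u(p\in B\mid z),\qquad e(z)=\Pr\nolimits_u(y_p\text{ is wrong}\mid z),\qquad \theta=\Pr\nolimits_u(p\notin B\mid G_a).
\]

By (4.1), \(\theta>0\). In a clean run, a value \(z\) has probability

\[
\Pr\nolimits_u(z\mid G_a,\ p\notin B)=\Pr\nolimits_u(z\mid G_a)\,(1-b(z))/\theta.
\]

It follows that

\[
\alpha=\frac{\mathrm E_u[b(z)(1-b(z))\mid G_a]}{\theta}\ \ge\ \frac14-\mathrm E_u\bigl[(b(z)-\tfrac12)^2\mid G_a\bigr], \tag{4.3}
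\]

\[
\beta=\frac{\mathrm E_u[e(z)(1-b(z))\mid G_a]}{\theta}\ \le\ \frac{\Pr_u(y_p\text{ is wrong}\mid G_a)}{\theta}. \tag{4.4}
\]

Although one guess can lose \(2r\), the expected loss has a bound that does not depend on \(r\).

**LEMMA 4.3.** *For every admissible \(c\) and every \(j\in J\), we have \(\beta\le2\lambda/r\) and \(0\le\ell(c,j)\le5\lambda\).*

*Proof.* The entry \(y_p\) can be wrong only if \(p\in B\). Hence (4.1) and (4.4) give

\[
\beta\le\frac{\Pr_u(y_p\text{ is wrong})}{\Pr_u(G_a,\ p\notin B)}\le\frac{(1-\gamma)/2}{\gamma/2}\le \exp(\lambda/r)-1.
\]

Also \(\beta\le1\), and \(\min\{1,\exp(x)-1\}\le2x\) for all \(x\ge0\). Thus \(\beta\le2\lambda/r\), and (4.2) gives \(\ell(c,j)\le1+4\lambda\le5\lambda\). □

**LEMMA 4.4.** *There is a distribution on admissible contexts \(c\) such that \(\mathrm E\,\ell(c,j)\le0.8\) for every \(j\in J\).*

*Proof.* Fix any distribution on \(J\). Draw \(u_1,\dots,u_p\) independently from it, and independently draw \(a\) uniformly from \(\{0,\dots,A-1\}\). Put \(c=(a;u_1,\dots,u_{p-1})\) and \(j=u_p\). In this proof, \(\mathrm E\) without a subscript refers to the choice of \((a,u)\). Since \(c\) and \(j\) are independent, it suffices by the minimax theorem to prove \(\mathrm E\,\ell(c,j)\le0.8\).

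Fix \(a\) and a position \(i>a\). Exchanging positions \(i\) and \(p\) preserves the distribution of \(u\) and leaves the first \(a\) positions in place. By (a), each quantity above that refers to position \(p\) therefore has the same average over \(u\) as the corresponding quantity for position \(i\). We use this symmetry three times.

First, for fixed \(u\), put \(\delta_a=\Pr_u(y_{a+1}\text{ is wrong}\mid G_a)\). The product \(\prod_{a=0}^{A-1}(1-\delta_a)\) is the probability that none of \(y_1,\dots,y_A\) is wrong, which is at least \(\gamma\). Hence \(\sum_{a=0}^{A-1}\delta_a\le\ln(1/\gamma)\le\lambda/r\). By symmetry,

\[
\mathrm E\,\Pr\nolimits_u(y_p\text{ is wrong}\mid G_a)\le\frac{\lambda}{rA}=\frac1{400r}. \tag{4.5}
\]

Second, apply Proposition 2.2 to \(G_a\), for which \(\ln(1/\Pr_u(G_a))\le\lambda\). Averaging over the positions \(i>a\), of which there are at least \(p-A\), gives \(\mathrm E(\theta-1/2)^2\le\lambda/(2(p-A))\). By Markov's inequality,

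\[
\Pr(\theta<1/4)\le\frac{8\lambda}{p-A}=\frac1{1000\lambda}. \tag{4.6}
\]

Third, for fixed \(a\) and \(u\), the variable \(z\) takes at most \((k+1)^a\) values, so its entropy given \(G_a\) is at most \(a\lambda\). Since \(G_a\) is determined by \(z\),

\[
\sum_z\Pr\nolimits_u(z\mid G_a)\ln\frac1{\Pr_u(z)}\le a\lambda+\ln\frac1{\Pr_u(G_a)}\le A\lambda.
\]

Apply Proposition 2.2 to each value of \(z\), average with the weights \(\Pr_u(z\mid G_a)\), and use symmetry. This gives

\[
\mathrm E\,\mathrm E_u\bigl[(b(z)-\tfrac12)^2\mid G_a\bigr]\le\frac{A\lambda}{2(p-A)}=\frac1{40}. \tag{4.7}
\]

By (4.3) and (4.7), \(\mathrm E\,\alpha\ge0.225\). To bound \(\beta\), use (4.4) when \(\theta\ge1/4\) and Lemma 4.3 otherwise. Then (4.5) and (4.6) give

\[
\mathrm E\,\beta\le\frac4{400r}+\frac1{1000\lambda}\cdot\frac{2\lambda}r=\frac{0.012}r.
\]

Therefore \(\mathrm E\,\ell(c,j)\le1-0.225+0.024<0.8\). □

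### 4.3. Doubling the consistency

We now sample from the distribution given by the minimax theorem, as is done for sample compression in [15]. We use few contexts and run GUESS \(r\) times on each. The probability that all \(r\) runs on an admissible context are clean is at least \(\gamma^r=1/\mu\), so the final cost is independent of \(r\).

**LEMMA 4.5.** *Every \(r\)-consistent family can be covered by at most \(Q\) families that are \(2r\)-consistent, where \(Q=\exp(O(\lambda^3\log^2(2m)))\) does not depend on \(r\).*

*Proof.* Put \(K=\lceil1200\lambda\ln(2m)\rceil\). Form a random list of \(rK\) guesses by choosing \(K\) contexts independently and uniformly from all contexts, and making \(r\) independent runs of GUESS on each. We claim that this list fits any given \(X\in\mathcal C\) with probability at least

\[
\varepsilon=\tfrac12\,(Am^{p-1}\mu)^{-K}.
\]

Fix \(X\), and use the notation of subsection 4.2. First draw \(c_1,\dots,c_K\) independently from the distribution of Lemma 4.4. By Lemma 4.3 and (2.1), with \(L=5\lambda\), \(M=0.8K\), and \(\delta=1/8\), each \(j\in J\) satisfies

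\[
\Pr\Bigl(\sum_{s=1}^K\ell(c_s,j)\ge0.9K\Bigr)\le\exp\Bigl(-\frac K{1200\lambda}\Bigr)\le\frac1{2m}.
\]

Hence there is a fixed sequence of admissible contexts for which this sum is less than \(0.9K\) for all \(j\in J\).

The random list uses exactly this sequence with probability \((Am^{p-1})^{-K}\). Given this, all runs are clean with probability at least \(\gamma^{rK}=\mu^{-K}\). Given both events, the runs remain independent, and their total expected loss at any \(j\in J\) is less than \(0.9rK\). Apply (2.1) with \(L=2r\), \(M=0.9rK\), and \(\delta=1/9\). The total loss at \(j\) reaches \(rK\) with probability at most \(\exp(-K/540)\le1/(2m)\). A union bound over \(J\) proves the claim.

Whether a list fits \(X\) depends only on which indices \(j\) are active and on the nonempty sets \(X\cap N_j\) for these indices. There are at most \(2^{km}\) such patterns. Take \(Q=\lceil km/\varepsilon\rceil\) independent lists. The probability that some member of \(\mathcal C\) is fitted by none of them is at most \(2^{km}\exp(-km)<1\). Thus suitable lists exist, and Lemma 4.1 gives the required families. Finally, \(\ln Q=O(Kp\ln(2m))=O(\lambda^3\log^2(2m))\). □

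*Proof of Theorem 4.1.* The family \(F(f)\) is 1-consistent. Applying Lemma 4.5 to every current family in \(\lceil\log_2k\rceil\) rounds, we cover \(F(f)\) by at most \(Q^{\lceil\log_2k\rceil}\) families that are \(k\)-consistent. By Lemma 3.1, each lies in some \(F(\varphi_\sigma)\subseteq F(f)\). These canonical Horn DNFs form a Horn cover. □

**COROLLARY 4.1.** *For any class of DNFs \(\varphi\), the following are equivalent, where quasi-polynomial means at most \(\exp((\log|\varphi|)^{O(1)})\):*

(i) *the number of minimal false vectors above each vector is quasi-polynomial;*

(ii) *\(\varphi\) is equivalent to a conjunction of quasi-polynomially many Horn DNFs, each of length at most \(|\varphi|\).*

*Proof.* Combine Theorem 4.1 with Lemmas 3.1 and 3.2. □

A term is an implicant of a conjunction exactly when it is an implicant of every conjunct. Thus, under (i), every implicant test takes quasi-polynomial time once a cover as in (ii) has been stored. For pdBfs, Lemma 3.4 gives the following answer to our opening question.

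**COROLLARY 4.2.** *Let \((T,F)\) have a Horn extension, and suppose that \(\mu=\mu(f_{T,F})\ge2\). The least number of minimal Horn extensions whose conjunction equals that of all Horn extensions lies between \(\mu\) and \(\exp(O(\log^4\mu\,\log^2(2|T|)))\).*

## 5. Generating a Horn cover when \(k\) is bounded

Theorem 4.1 is an existence result. For small \(k\), the method of counting shattered sets in [1] can be adapted to give a better bound and a deterministic algorithm.

Call a conjunction \(\tau\) of literals *feasible* if \(\tau(X)=1\) for some \(X\in F(f)\). Feasibility is decided by at most one implicant test.

**Definition 5.1.** A set \(S\subseteq[m]\) is *shattered* by \(\tau\) if

\[
\tau\wedge\bigwedge_{l\in S}t(P_l,\{i_l\})
\]

is feasible for every choice of \(i_l\in N_l\), \(l\in S\). For \(1\le j\le m+1\), let \(\rho_j(\tau)\) be the number of subsets of \(\{j,\dots,m\}\) shattered by \(\tau\).

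A subset of a shattered set is shattered, and \(\rho_j(\tau)\ge1\) if \(\tau\) is feasible. Put \(\mu=\mu(f)\) and \(d=\lfloor k\ln\mu\rfloor\).

**LEMMA 5.1.** *Every shattered set has at most \(d\) elements. Hence \(\rho_j(\tau)\le(m+1)^d\), and \(\rho_j(\tau)\) can be computed with at most \((km+1)^{d+1}\) implicant tests.*

*Proof.* Let \(S\) be shattered, and put \(W=\bigcup_{l\in S}P_l\). For each choice of the \(i_l\), some false vector above \(W\) avoids all of them, and therefore so does some \(Y\in\mathrm{Min}(W)\). Now choose the \(i_l\) independently and uniformly. A fixed \(Y\in\mathrm{Min}(W)\) meets every \(N_l\), \(l\in S\), so it avoids all \(i_l\) with probability at most \((1-1/k)^{|S|}\). Thus \(\mu(1-1/k)^{|S|}\ge1\), which gives \(|S|\le d\).

To compute \(\rho_j(\tau)\), examine the sets in order of size, and stop at the first size for which none is shattered. The value of \(\mu\) need not be known. □

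**LEMMA 5.2.** *For \(j\in[m]\) and \(i\in N_j\), put \(\tau_i=\tau\wedge t(P_j,\{i\})\). Then*

\[
\min_{i\in N_j}\rho_{j+1}(\tau_i)\le(1-1/k)\,\rho_j(\tau).
\]

*Proof.* Let \(S\subseteq\{j+1,\dots,m\}\). If some \(\tau_i\) shatters \(S\), then so does \(\tau\). If every \(\tau_i\) shatters \(S\), then \(\tau\) also shatters \(S\cup\{j\}\). Since \(|N_j|\ge2\),

\[
\sum_{i\in N_j}\rho_{j+1}(\tau_i)\le(|N_j|-1)\rho_{j+1}(\tau)+\bigl(\rho_j(\tau)-\rho_{j+1}(\tau)\bigr)\le(|N_j|-1)\rho_j(\tau).
\]

Divide by \(|N_j|\), and use \(|N_j|\le k\). □

**Algorithm HORN-COVER**

Input: A DNF \(\varphi\) of the form (3.1).

Output: A Horn cover consisting of canonical Horn DNFs.

**Step 1:** Let \(\mathcal L\) contain the single pair \((1,())\), formed by the empty conjunction and the empty sequence.

**Step 2:** For \(j=1,\dots,m\), form a new list \(\mathcal L\) by treating each pair \((\tau,\sigma)\) of the old list as follows. Choose the least \(i\in N_j\) that minimizes \(\rho_{j+1}(\tau_i)\), and include \((\tau,(\sigma,i))\). If \(\tau_i\) is feasible, also include \((\tau_i,(\sigma,i'))\) for every \(i'\in N_j\setminus\{i\}\).

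**Step 3:** Output \(\varphi_\sigma\) for all \((\tau,\sigma)\in\mathcal L\).

**THEOREM 5.1.** *Suppose that \(\mu\ge2\). Algorithm HORN-COVER outputs a Horn cover of \(f\). The size of the cover and the number of implicant tests are at most*

\[
\exp\bigl(O(k^2\log\mu\,\log^2(km))\bigr),
\]

*and the remaining work is at most this bound times a polynomial in \(n\) and \(|\varphi|\).*

*Proof.* Fix \(X\in F(f)\). We show by induction that, after round \(j\), some pair \((\tau,\sigma)\) has \(\tau(X)=1\) and \(\sigma_l\in X\) for all active \(l\le j\). Take such a pair from the preceding round, and let \(i\) be the element chosen for it. If \(j\) is inactive or \(i\in X\), use \((\tau,(\sigma,i))\). Otherwise \(\tau_i(X)=1\), and \(X\) contains some \(i'\in N_j\setminus\{i\}\), so we use \((\tau_i,(\sigma,i'))\). Hence some output DNF is false on \(X\), and the output is a Horn cover.

Call the passage from \((\tau,\sigma)\) to \((\tau_i,(\sigma,i'))\) a *correction*. Along the history of a pair, the value \(\rho_{j+1}(\tau)\) after round \(j\) starts at no more than \((m+1)^d\), never increases, and remains at least 1. By Lemma 5.2, each correction multiplies it by at most \(1-1/k\). Thus a history contains at most \(kd\ln(m+1)\) corrections.

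A pair is determined by the rounds \(j\) and elements \(i'\) of its corrections. Therefore every list has at most \((km+1)^{kd\ln(m+1)}\) pairs. Lemma 5.1 now gives the stated bounds. □

**COROLLARY 5.1.** *Fix \(k\), and consider a class of DNFs with at most \(k\) negative literals per term for which implicant tests take polynomial time. If \(\mu\ge2\), a Horn cover can be generated in time \(\mu^{O(\log^2(2m))}\) times a polynomial in \(n\) and \(|\varphi|\). Its size is at most \(h(f)^{O(\log^2(2m))}\). For any given \(W\), the family \(\mathrm{Min}(W)\) can be listed within the same time bound.*

*Proof.* The first two assertions follow from Theorem 5.1 and Lemma 3.2. For each DNF in the cover, compute its least false vector above \(W\), if one exists, by forward chaining [5]. These vectors are false for \(f\) and include all members of \(\mathrm{Min}(W)\). Retain the minimal ones. □

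For example, the corollary applies to renamable Horn DNFs with a bounded number of negative literals per term.

## 6. Lower bounds

A *biclique* is a complete bipartite graph. Let \(\chi(H)\) denote the chromatic number of a graph \(H\).

**PROPOSITION 6.1** (see [16, Theorem 3]). *There is a constant \(c_0>0\) such that, for infinitely many \(q\), some graph \(H\) has its edges partitioned into \(q\) bicliques and satisfies \(\chi(H)\ge\exp(c_0\ln^2q)\).*

Biclique partitions are converted into partial concept classes in [1]. We need in addition a short DNF that has few minimal false vectors above every vector.

Let \((U_j^0,U_j^1)\), \(j\in[q]\), be the sides of the bicliques. Introduce a *block* \(V_j=\{a_j,b_j^0,b_j^1\}\) of three variables for each \(j\). To each vertex \(v\), assign the vector

\[
X_v=\bigcup\bigl\{\{a_j,b_j^s\}\mid j\in[q],\ s\in\{0,1\},\ v\in U_j^s\bigr\}.
\]

**LEMMA 6.1.** *For \(j<l\), there is a variable \(b_{jl}\in\{b_j^0,b_j^1,b_l^0,b_l^1\}\) that belongs to every \(X_v\) containing both \(a_j\) and \(a_l\).*

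*Proof.* Consider the pairs \((s,s')\) for which \(U_j^s\cap U_l^{s'}\ne\emptyset\). The pairs \((0,0)\) and \((1,1)\) cannot both occur, since an edge would then belong to both bicliques. The same holds for \((0,1)\) and \((1,0)\). Thus at most two pairs occur, and if there are two, they agree in a coordinate. □

Define

\[
\psi=\bigvee_{j=1}^q a_j\bar b_j^0\bar b_j^1\ \vee\ \bigvee_{j<l}a_ja_l\bar b_{jl}. \tag{6.1}
\]

**LEMMA 6.2.** *We have \(\mu(\psi)=2\). Every \(X_v\) is false for \(\psi\), and \(X_v\cap X_w\) is true whenever \(v\) and \(w\) are adjacent.*

*Proof.* Every false vector above \(W\) contains \(W'=W\cup\{b_{jl}\mid j<l,\ a_j,a_l\in W\}\). At most one index \(j\) has \(a_j\in W\) and \(b_j^0,b_j^1\notin W'\), since two such indices would contradict \(b_{jl}\in W'\). If there is none, \(\mathrm{Min}(W)=\{W'\}\). Otherwise \(\mathrm{Min}(W)\) consists of \(W'\cup\{b_j^0\}\) and \(W'\cup\{b_j^1\}\). The latter case occurs for \(W=\{a_j\}\).

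Each \(X_v\) is false by Lemma 6.1. If the edge \(vw\) belongs to biclique \(j\), then \(X_v\cap X_w\cap V_j=\{a_j\}\), so \(X_v\cap X_w\) is true. □

**THEOREM 6.1.** *For infinitely many \(q\) and every integer \(d\) with \(1\le d\le q\), there is a function \(f\) with \(\mu=\mu(f)=2^d\) such that*

(i) *\(f\) has a DNF with \(m=dq\) non-Horn terms, in which every term has three literals, at most two of them negative;*

(ii) *\(h(f)\ge\exp(\Omega(\log\mu\,\log^2m))\);*

(iii) *\(f=f_{T,F}\) for a pdBf with \(3m\) variables and \(|T|+|F|=O(m^2)\).*

*Proof.* Take \(H\) from Proposition 6.1, and let \(f\) be the disjunction of \(d\) copies of (6.1) on disjoint variables. A vector is false exactly when it is false in every copy. Thus \(\mu(f)=2^d\), and (i) holds.

Vertices with the same vector \(X_v\) have the same neighbors. Keeping one vertex for each vector preserves the chromatic number, so we may assume that \(H\) has at most \(3^q\) vertices. Let \(\kappa\ge1\) be the maximum, over nonempty vertex sets \(U\), of \(|U|\) divided by the size of a largest independent subset of \(U\). Fix a set \(U\) attaining it. Repeatedly removing a largest independent set removes at least a \(1/\kappa\) fraction of the remaining vertices each time. Hence

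\[
\chi(H)\le1+\kappa q\ln3\le3q\kappa.
\]

For \((v_1,\dots,v_d)\in U^d\), consider the false vector whose part in copy \(i\) is \(X_{v_i}\). Let \(f'\ge f\) be Horn. By Proposition 2.1 and Lemma 6.2, the tuples whose vectors are false for \(f'\) project onto an independent set in each coordinate. There are therefore at most \((|U|/\kappa)^d\) of them. It follows that

\[
h(f)\ge\kappa^d\ge\bigl(\chi(H)/(3q)\bigr)^d\ge\exp(\Omega(d\log^2q))
\]

for sufficiently large \(q\). Since \(m\le q^2\), this proves (ii).

For (iii), let \(F\) consist of all unions of one or two of the \(m\) blocks. Let \(T\) consist of the true vectors of \(f\) that are subsets of members of \(F\). Then \(|F|\le m^2\) and \(|T|\le64m^2\). If a union \(D\) of blocks contains the positive variables of a term, it contains all variables of that term. Hence \(D\) is false, and \(X\cap D\) is false whenever \(X\) is false.

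For a false vector \(X\), the sets \(D\) and \(X\cap D\), over all unions \(D\) of blocks, therefore form a family that is closed under intersection, contains \(F\cup\{X\}\), and avoids \(T\). So some Horn extension is false on \(X\). If instead \(X\) is true, then \(X\cap D\in T\) for some \(D\in F\), since each term involves at most two blocks. By Proposition 2.1, no Horn extension is false on \(X\). Lemma 3.4 now gives \(f=f_{T,F}\). □

Thus, for each fixed \(k\ge2\), the size bound of Theorem 5.1 is optimal up to the constant in the exponent. Taking \(d=1\) and comparing with Theorem 4.1, we also obtain the following.

**COROLLARY 6.1.** *Fix \(\mu_0\ge2\). Every function with \(\mu(f)\le\mu_0\) that has a DNF with \(m\ge2\) non-Horn terms satisfies \(h(f)\le m^{O(\log m)}\). For infinitely many \(m\), some such function has \(h(f)\ge m^{\Omega(\log m)}\).*

## 7. Conclusion and future research

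For a function with a short DNF, the minimum size of a Horn cover and the maximum number of minimal false vectors above a vector are quasi-polynomially related. This characterizes the CNF theories that have quasi-polynomial representations as disjunctions of Horn theories. It also estimates how many minimal Horn extensions are needed to recover what all Horn extensions of a pdBf have in common. The bounds are tight up to a constant in the exponent when \(\mu\) is bounded or when terms have a bounded number of negative literals.

Two questions remain. One is whether \(\log^4\mu\) in (1.1) can be replaced by \(\log\mu\), which would match Theorem 6.1 for all DNFs. The other is whether a cover of quasi-polynomial size in \(\mu\) and \(m\) can be generated in comparable time from implicant tests alone when \(k\) is unbounded.

## REFERENCES

[1] N. Alon, S. Hanneke, R. Holzman, and S. Moran, *A theory of PAC learnability of partial concept classes*, in Proc. 62nd IEEE FOCS, 2021; arXiv:2107.08444.

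[2] K. Balodis, S. Ben-David, M. Göös, S. Jain, and R. Kothari, *Unambiguous DNFs and Alon–Saks–Seymour*, in Proc. 62nd IEEE FOCS, 2021.

[3] Y. Boufkhad, É. Grégoire, P. Marquis, B. Mazure, and L. Saïs, *Tractable cover compilations*, in Proc. 15th IJCAI, 1997, pp. 122–127.

[4] M. Cadoli and F. Scarcello, *Semantical and computational aspects of Horn approximations*, Artificial Intelligence, 119 (2000), pp. 1–17.

[5] W. F. Dowling and J. H. Gallier, *Linear-time algorithms for testing the satisfiability of propositional Horn formulae*, J. Logic Programming, 1 (1984), pp. 267–284.

[6] T. Eiter, T. Ibaraki, and K. Makino, *Disjunctions of Horn theories and their cores*, SIAM J. Comput., 31 (2001), pp. 269–288.

[7] H. Fargier and P. Marquis, *Disjunctive closures for knowledge compilation*, Artificial Intelligence, 216 (2014), pp. 129–162.

[8] S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri, and K. Wang, *PAC learning with multiple correct answers*, arXiv:2611.05133, 2026.

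[9] S. Hanneke, S. Moran, and T. Waknine, *List sample compression and uniform convergence*, arXiv:2403.10889, 2024.

[10] D. Haussler, N. Littlestone, and M. K. Warmuth, *Predicting {0,1}-functions on randomly drawn points*, Inform. and Comput., 115 (1994), pp. 248–292.

[11] R. Impagliazzo, C. Moore, and A. Russell, *An entropic proof of Chang's inequality*, SIAM J. Discrete Math., 28 (2014), pp. 173–176.

[12] D. Kavvadias, C. H. Papadimitriou, and M. Sideri, *On Horn envelopes and hypergraph transversals*, in Proc. 4th ISAAC, Lecture Notes in Comput. Sci. 762, Springer, 1993, pp. 399–405.

[13] K. Makino, K. Hatanaka, and T. Ibaraki, *Horn extensions of a partially defined Boolean function*, SIAM J. Comput., 28 (1999), pp. 2168–2186.

[14] J. C. C. McKinsey, *The decision problem for some classes of sentences without quantifiers*, J. Symbolic Logic, 8 (1943), pp. 61–76.

[15] S. Moran and A. Yehudayoff, *Sample compression schemes for VC classes*, J. ACM, 63 (2016), article 21.

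[16] C. Pabbaraju, *Optimal unambiguous DNFs and Alon–Saks–Seymour*, arXiv:2608.02533, 2026.

[17] B. Selman and H. Kautz, *Knowledge compilation and theory approximation*, J. ACM, 43 (1996), pp. 193–224.

[18] T. Steinke and L. Zakynthinou, *Reasoning about generalization via conditional mutual information*, in Proc. 33rd COLT, 2020.
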